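# Rate-optimal Good–Turing type prediction of the species composition of additional samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

After $n$ individuals have been drawn from a population with unknown species proportions $p$, how accurately can one predict the way in which $m$ further individuals will be divided among old and new species? The target is the conditional law of the partition of the enlarged sample, given the partition of the observed one. We construct a predictive distribution from smoothed Good–Turing estimators, with no input other than the data. Its expected Kullback–Leibler divergence from the target is at most $Cm/n^{2/3}$ for every $p$, with $C$ a universal constant. For $m\le n$ and large $n$ this is the minimax order. Uniformly consistent prediction in total variation is possible if and only if $m=o(n^{2/3})$. The case $m=1$ determines the minimax regret of competitive distribution estimation up to constants, at fixed sample size and without dependence on the alphabet, which settles a problem of Han, Niles-Weed, Shen and Wu. Over a neighbourhood of any regularly varying population with index $\alpha\in(0,1)$, the same predictor is again rate-optimal, and the threshold becomes $n^{(1+\alpha)/(1+2\alpha)+o(1)}$. Over the same neighbourhood, the one-step predictions of Poisson–Dirichlet and other Gibbs-type priors are suboptimal by a power of $n$.

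**Keywords:** competitive estimation; discovery probability; Good–Turing estimator; nonparametric empirical Bayes; random partition; regular variation.

## 1 Introduction

A species survey is often used to decide whether a larger one is worth its cost. Let $(X_j)_{j\ge1}$ be independent draws from a population with proportions $p=(p_i)_{i\ge1}$. Write $N_{n,i}$ for the frequency of species $i$ among the first $n$ draws, and $M_{n,r}$ for the number of species with frequency $r$. Two families of quantities are central to the decision:

$$U_{m,r}:=\sum_{i\ge1}\mathbb 1\{N_{n,i}=0,\ N_{n+m,i}=r\},\qquad V_{n,r}:=\sum_{i\ge1}p_i\mathbb 1\{N_{n,i}=r\}.$$

The first counts the new species that will appear $r$ times in $m$ further draws. The second is the probability that the next draw belongs to a species of current frequency $r$.

The classical estimators are due to Good (1953), Good and Toulmin (1956) and Efron and Thisted (1976). Their minimax theory was developed by Orlitsky et al. (2016), Polyanskiy and Wu (2019) and Hao and Li (2020). Our starting point is Camerlenghi et al. (2017), who used the empirical Bayes method of Robbins (1956) to extrapolate both families, one frequency at a time. They found that distribution-free smoothing performs poorly on Zipf populations. They therefore tuned their estimators to regularly varying tails, and recovered asymptotically the Bayes estimators under a Poisson–Dirichlet prior. See Favaro and Naulet (2023) and Eriksson (2026) for later work on heavy tails and on prediction intervals.

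The Bayesian approach delivers more than a list of estimates: it gives a joint predictive distribution for everything that the additional sample will show. We ask whether the distribution-free approach can do the same, how far ahead, and whether heavy tails call for a different method.

Let $\Pi_n$ be the partition of $\{1,\dots,n\}$ into species. The partition $\Pi_{n+m}$ determines all the $U_{m,r}$, the future counts of the observed species and the times of all discoveries. A *predictor* $Q$ assigns to each value of $\Pi_n$ a probability distribution on its extensions to $\{1,\dots,n+m\}$. Its *regret* is

$$\mathcal R_{n,m}(Q,p):=\mathbb E_p\,\mathrm{KL}\big(\mathbb P_p[\Pi_{n+m}\in\cdot\mid\Pi_n]\,\big\|\,Q(\cdot\mid\Pi_n)\big).\tag{1}$$

We write $\mathcal T_{n,m}(Q,p)$ for the same expression with total variation distance in place of KL. Pinsker's inequality gives $\mathcal T_{n,m}\le(\mathcal R_{n,m}/2)^{1/2}$.

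For $m=1$, (1) is the regret against an oracle that knows $p$ up to relabelling, introduced by Orlitsky and Suresh (2015). They bounded its minimax value between $n^{-2/3}$ and $n^{-1/2}$, up to logarithmic factors. The best upper bound known to us is that of Han et al. (2025). For $k$ species and a Poisson sample size, they proved that an estimator based on nonparametric maximum likelihood has regret

$$O\big(\min\{k/n,\ n^{-2/3}\}\log^{14}(nk)\big).$$

They also proved that switching between the Good–Turing and empirical estimators has worst-case regret at least of order $(n\log n)^{-1/2}$. They left open a bound at the optimal rate that is free of $k$, and the extension to a fixed sample size. For the cumulative regret of the first $n$ draws, Acharya et al. (2012) obtained the order $n^{1/3}$ up to logarithmic factors.

We prove that, at fixed sample size, the minimax one-step regret has exact order $\min\{k/n,n^{-2/3}\}$ once $n$ and $k\le\infty$ exceed a universal constant. It is attained by Good's formula applied to suitably smoothed frequency counts. Iterating this rule gives a predictor that is uniformly consistent in total variation for $m=o(n^{2/3})$, and no predictor has a larger range. The rule adapts to regular variation, whereas Gibbs-type rules lose a power of $n$ in their worst-case one-step regret near a regularly varying population.

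Section 2 defines the predictor and states the distribution-free results. Section 3 treats regularly varying populations, and Section 4 discusses the scope of the results. All proofs are in the appendix.

## 2 Good–Turing type predictive distributions

The probability of a partition is a symmetric function of its block sizes. Hence $V^*_{n,r}:=\mathbb E_p[V_{n,r}\mid\Pi_n]$ depends on the data only through $(M_{n,r})_{r\ge1}$. Given $\Pi_n$, the next individual opens a new block with probability $V^*_{n,0}$, and joins any given block of size $r$ with probability $V^*_{n,r}/M_{n,r}$. We call this the *oracle* rule.

The difficulty of imitating the oracle is governed by one number. Put

$$\kappa(D):=\sum_{i\ge1}\min\{1,np_i/D^2\},$$

and define the *effective dimension* $d_n(p)$ as the unique solution of $\kappa(d)=d$. If $p$ has at most $k$ species, then

$$1\le d_n(p)\le\min\{k,n^{1/3}\},\qquad d_n(p)\le d_t(p)\le(t/n)\,d_n(p)\quad\text{for }t\ge n.\tag{2}$$

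Our rule uses an empirical version of $d_n(p)$. Let $\hat D$ be the smallest $D\in\{1,2,4,\dots\}$ such that

$$\hat\kappa(D):=\sum_{r\ge1}\min\{1,r/D^2\}M_{n,r}\le D.$$

For a given $D$ and $\sqrt D<r\le D^2$, set

$$h_r:=(r/D^2)^{1/16},\qquad b_r:=\lceil h_r^2\sqrt r\,\rceil,\qquad\rho_r:=\min\{\sqrt r/h_r,\ r/2\}.$$

Let $\tau_r(j):=(b_r-|j|)_+/b_r^2$ be the triangular kernel on $\mathbb Z$. Let $w_r:=\delta_0-(\delta_0-\tau_r)^{*5}$ be the higher-order kernel obtained by repeatedly smoothing residuals, as in Tukey's twicing. With $M_{n,s}:=0$ for $s\le0$, define

$$\hat\theta_r:=\text{the point of }[r-\rho_r,r+\rho_r]\text{ nearest to }\ (r+1)\frac{\sum_jw_r(j)M_{n,r+1+j}}{\sum_jw_r(j)M_{n,r+j}},\tag{3}$$

and put $\hat\theta_r:=r$ if the denominator is not positive. The weights of the frequency classes are

$$R_r:=\begin{cases}(r+1)(M_{n,r+1}+1),&0\le r\le\sqrt D,\\ \hat\theta_rM_{n,r},&\sqrt D<r\le D^2,\\ rM_{n,r},&r>D^2,\end{cases}\tag{4}$$

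except that $R_r:=0$ whenever $r\ge1$ and $M_{n,r}=0$.

Take $D=\hat D$ and $\hat V_{n,r}:=R_r/\sum_sR_s$. The predictor $\hat Q$ opens a new block with probability $\hat V_{n,0}$, and joins each block of size $r$ with probability $\hat V_{n,r}/M_{n,r}$. It then repeats the construction on the enlarged partition, for $m$ steps in all.

**Theorem 1** *There is a universal constant $C$ such that, for every $p$ and all $n,m\ge1$,*

$$\mathcal R_{n,m}(\hat Q,p)\le C\sum_{t=n}^{n+m-1}\frac{d_t(p)}t\le C\,\frac{m\,d_n(p)}n\le C\,\frac m{n^{2/3}}.$$

See A.1–A.5 for the proof. The theorem gives a frequentist guarantee for every probability computed from $\hat Q$. For example, choose any data-dependent prediction region for the vector $(U_{m,r})_{r\ge1}$. Its true conditional coverage given $\Pi_n$ differs from its $\hat Q$-probability by at most $C(m\,d_n(p)/n)^{1/2}$ in mean.

The next theorem shows that the bound has the right order. Let $\mathcal P_k$ be the set of populations with at most $k$ species, so that $\mathcal P_\infty$ contains all populations.

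**Theorem 2** *There is a universal $k_0$ for which the following hold, with universal constants in $\asymp$.*

*i) If $n\ge k_0$, $k_0\le k\le\infty$ and $1\le m\le n$, then*

$$\inf_Q\sup_{p\in\mathcal P_k}\mathcal R_{n,m}(Q,p)\asymp m\min\{k/n,\ n^{-2/3}\}.$$

*ii) If $n,m\ge1$ and $n+m\ge2k_0$, then*

$$\inf_Q\sup_{p\in\mathcal P_\infty}\mathcal R_{n,m}(Q,p)\asymp m/(n+m)^{2/3}.$$

*iii) Let $n\to\infty$ and $m=m_n$. Then $\inf_Q\sup_{p\in\mathcal P_\infty}\mathcal T_{n,m}(Q,p)$ tends to $0$ if and only if $m=o(n^{2/3})$. It tends to $1$ if $m/n^{2/3}\to\infty$.*

*In each case $\hat Q$ attains the upper bound.*

See A.6 and A.7 for the proof. Part ii) with $n=1$ says that the minimax expected redundancy of partitions, or patterns, of length $N$ has exact order $N^{1/3}$.

Part i) with $m=1$ gives the order of the minimax regret in competitive distribution estimation. To see this, consider a known alphabet of size $k$. A permutation-equivariant estimator based on the counts divides some mass $\tilde V_r$ equally among the symbols of frequency $r$. The best such estimator under KL loss, for known $p$, has $\tilde V_r=V^*_{n,r}$. The excess risk of any other is

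$$\mathbb E\sum_rV_{n,r}\log\frac{V^*_{n,r}}{\tilde V_r}=\mathbb E\sum_rV^*_{n,r}\log\frac{V^*_{n,r}}{\tilde V_r},$$

which is (1). If no symbol is unseen, redistributing $\tilde V_0$ only lowers the risk. By convexity, averaging an arbitrary estimator over relabellings and reorderings does not increase its worst-case regret. Thus the minimax competitive regret has order $\min\{k/n,n^{-2/3}\}$. Conditioning on the sample size and using (2) gives the same upper bound under Poisson sampling.

Smoothing the frequency counts was proposed by Good (1953), and linear smoothers were analysed against a stronger oracle by Acharya et al. (2013). Our proof follows Greenshtein and Ritov (2009) and Han et al. (2025) in placing Robbins' posterior mean between the estimator and the oracle. We also take from the latter work the idea of comparing the two through an auxiliary noisy observation and an entropy inequality. The permanent bound in A.2 is the argument of Han and Niles-Weed (2024).

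Two further devices remove the logarithms and the dependence on $k$. We compare the population with a Poisson process of species, which requires no alphabet. We also make the comparison separately in each dyadic range of frequencies, with widths chosen so that the errors decay geometrically below $r=D^2$.

## 3 Regularly varying populations

Following Karlin (1967), a population $q$ is regularly varying with index $\alpha\in(0,1)$ if

$$\bar\nu(x):=\#\{i:q_i\ge x\}\sim x^{-\alpha}\ell(1/x)\qquad\text{as }x\downarrow0,$$

with $\ell$ slowly varying. Since $\sum_i\min\{1,q_i/x\}=x^{-1}\int_0^x\bar\nu$, Karamata's theorem shows that this sum is asymptotic to $\bar\nu(x)/(1-\alpha)$. Therefore

$$(1-\alpha)\,d_n(q)\sim\bar\nu\big(d_n(q)^2/n\big),\qquad d_n(q)=n^{\alpha/(1+2\alpha)+o(1)}.\tag{5}$$

To measure the value of knowing the tail, fix $\varepsilon\in(0,1)$. Let $\mathcal N_\varepsilon(q)$ consist of the populations $p$ with $|p_i/q_i-1|\le\varepsilon$ for all $i$, and $p_i=q_i$ for all but finitely many $i$. All its members are regularly varying with the same $\alpha$ and $\ell$. A predictor designed for this class may use $\alpha$, $\ell$ and every proportion up to a relative error $\varepsilon$. This knowledge does not improve the rate.

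**Theorem 3** *Fix a regularly varying $q$ with index $\alpha\in(0,1)$, and $\varepsilon\in(0,1)$.*

*i) For all large $n$ and $1\le m\le n$, with constants depending on $q$ and $\varepsilon$,*

$$\inf_Q\sup_{p\in\mathcal N_\varepsilon(q)}\mathcal R_{n,m}(Q,p)\asymp m\,d_n(q)/n.$$

*ii) As $n\to\infty$, $\inf_Q\sup_{p\in\mathcal N_\varepsilon(q)}\mathcal T_{n,m}(Q,p)$ tends to $0$ if and only if $m=o(n/d_n(q))$. It tends to $1$ if $m\,d_n(q)/n\to\infty$.*

*In both cases $\hat Q$ attains the upper bound.*

See A.7 for the proof. For the Zipf law $q_i\propto i^{-s}$ with $s>1$, (5) gives $d_n(q)\asymp n^{1/(s+2)}$. The threshold for $m$ is then $n^{(s+1)/(s+2)}$.

We now compare $\hat Q$ with its Bayesian nonparametric counterparts. Call a one-step predictor *affine* if it gives each block of size $r$ probability $\beta_0+\beta_1r$, where $\beta_0,\beta_1$ are arbitrary functions of $\Pi_n$. The two-parameter Poisson–Dirichlet prior, and every Gibbs-type prior, has an affine predictive rule (Gnedin and Pitman (2006)). The rule remains affine if the parameters are estimated or given a hyperprior.

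**Theorem 4** *Under the assumptions of Theorem 3, there is $c=c(q,\varepsilon)>0$ such that, for all large $n$, every affine predictor $Q$ satisfies*

$$\sup_{p\in\mathcal N_\varepsilon(q)}\mathcal R_{n,1}(Q,p)\ge c\,\bar\nu(1/n)/n=n^{\alpha-1+o(1)}.$$

See A.8 for the proof. This exceeds the worst-case regret of $\hat Q$ by the factor $n^{2\alpha^2/(1+2\alpha)+o(1)}$. Regular variation allows proportions to cluster, and an affine rule cannot follow the clusters.

## 4 Summary and concluding remarks

Robbins' approach yields a full predictive distribution for the species composition of additional samples. Its regret has the minimax order over all populations, and over neighbourhoods of regularly varying ones. For this task, distribution-free smoothing needs no adjustment for heavy tails.

The lower bounds concern the whole partition. A single statistic, such as the number of new species, can be estimated much further ahead under a normalized squared loss (Orlitsky et al. (2016)). Our total variation guarantee applies within the range $m=o(n)$, so it does not provide the intervals for $m\ge n$ sought by Camerlenghi et al. (2017). Finally, the exponents and the kernel in (3) were chosen to keep the proof short. We have not optimized the constants, and we make no claim about numerical performance at moderate sample sizes.

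## A Appendix

### A.1 Multinomial frequencies

We discard species with $p_i=0$ and write

$$x_i:=np_i,\qquad Y_i:=N_{n,i},\qquad M_r:=M_{n,r},\qquad W_r:=nV_{n,r},\qquad W_r^*:=\mathbb E[W_r\mid M],$$

where $M=(M_r)_{r\ge1}$. Let $\pi_x(r):=e^{-x}x^r/r!$, and set $0/0:=0$. Unless stated otherwise, $c$ and $C$ are positive universal constants. For $r\ge1$ and $D\ge1$ put

$$Z_{ir}:=|x_i-r|/\sqrt r,\qquad\psi_{ir}:=\min\{1,r/D^2\}(1+Z_{ir})^{20}.$$

**Lemma 5**

*i) $\sum_i\sum_{r\ge1}(\pi_{x_i}(r)+\mathbb P[Y_i=r])\,\psi_{ir}\le C\kappa(D)$.*

*ii) For finitely many functions $g_i$, $\mathrm{Var}\sum_ig_i(Y_i)\le2\sum_i\mathrm{Var}\,g_i(Y_i)$.*

*iii) Let $S$ be a set of species, $x_S:=\sum_{i\in S}x_i$ and $y_S:=\sum_{i\in S}y_i$. Consider the density of $(Y_i)_{i\in S}$, at the point $(y_i)_{i\in S}$, with respect to independent Poisson variables of means $x_i$. It is at most $C\sqrt{1+x_S}$. It is at most $C$ if $y_S\le n/2$. If $x_S,y_S\le n/2$, its logarithm is $O((1+y_S+(x_S-y_S)^2)/n)$.*

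*Proof.* i) Let $Y$ be Binomial or Poisson with mean $x$, and let $Z:=|Y-x|/\sqrt Y$ on $\{Y\ge1\}$. If $x\le1$, use $Z\le\sqrt Y$ and $\mathbb EY^j\le C_jx$. If $x>1$, then $Z\le\sqrt2|Y-x|/\sqrt x$ on $\{Y\ge x/2\}$. The complement has probability at most $e^{-x/8}$, and there $Z\le x$. Thus each moment of $Z$ is bounded uniformly in $x>1$. The Cauchy–Schwarz inequality and $\mathbb EY^2\le2x^2$ give the bound $C\min\{1,x/D^2\}$. Sum over the species.

ii) We may assume $p_i<1$. Let $\xi_{ti}$ be the standardized indicator of $\{X_t=i\}$, and $\Gamma_{ij}:=\mathbb E\xi_{1i}\xi_{1j}$. For any bounded $(a_i)$,

$$\mathrm{Var}\,a_{X_1}=\tfrac12\sum_{i\ne j}p_ip_j(a_i-a_j)^2\le2\sum_ip_i(1-p_i)a_i^2,$$

so $\Gamma\preceq2I$. Expand $g_i(Y_i)$ in the normalized elementary symmetric polynomials of $\xi_{1i},\dots,\xi_{ni}$. Different degrees are orthogonal, and the Gram matrix in degree $l\ge1$ is the entrywise power $\Gamma^{\circ l}$. The Schur product theorem gives $\Gamma^{\circ l}\preceq2I\circ\Gamma^{\circ(l-1)}=2I$.

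iii) The density equals $\pi_{n-x_S}(n-y_S)/\pi_n(n)$. Stirling's formula gives $\pi_n(n)\asymp n^{-1/2}$ and $\pi_u(j)\le C(1+\max\{u,j\})^{-1/2}$. Together with $n\le(1+x_S)(1+n-x_S)$, these prove the first two claims. The third follows from Stirling's formula and $0\le j\log(j/u)-j+u\le(j-u)^2/u$. ∎

### A.2 Comparison with a Poisson process of species

Give the species of a set $S$ independent Poisson counts with summable means $z_i>0$. Let $P$ be the law of their frequency counts for $r\ge1$. Let $\tilde P$ be the law under which these frequency counts are independent Poisson variables with means $f(r):=\sum_{i\in S}\pi_{z_i}(r)$. Put

$$\mathcal D(S):=\log\sum P^2/\tilde P.$$

This is the Rényi divergence of order two. It is additive over products and decreases under Markov kernels. Hence $\mathcal D$ is subadditive over countable disjoint unions.

**Lemma 6** *We have $\mathcal D(\{i\})\le z_i^2$. If $S$ has $k\ge1$ elements and the $\sqrt{z_i}$ lie in an interval of length $1/2$, then $\mathcal D(S)\le\log(2e\sqrt k)$.*

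*Proof.* For one species put $s=1-e^{-z_i}$. Then $\sum P^2/\tilde P=e^s(1-s+s^2)\le e^{s^2}$.

For $k$ species, include also the count of frequency zero, which can only increase the divergence. The likelihood ratio at the unordered counts $y_1,\dots,y_k$ is $e^k\,\mathrm{per}[\pi_{z_i}(y_j)/f(y_j)]$. Its expectation under $P$ is $e^k\,\mathrm{per}\,G$, where

$$G_{ij}:=\sum_{y\ge0}\pi_{z_i}(y)\pi_{z_j}(y)/f(y).$$

The matrix $G$ is positive semidefinite with row sums one. Moreover $\sum_y(\partial_z\pi_z(y))_+=\sum_y\pi_z(y)|y-z|/(2z)\le1/(2\sqrt z)$, and therefore

$$\mathrm{tr}\,G\le\sum_y\max_i\pi_{z_i}(y)\le3/2.$$

So the eigenvalues of $G$ are $\lambda_1=1$ and $\lambda_2,\dots,\lambda_k\ge0$, with $\sum_{j\ge2}\lambda_j\le1/2$.

Let $\zeta$ be a circular complex Gaussian vector with covariance $G$. Wick's formula and the arithmetic–geometric mean inequality give

$$\mathrm{per}\,G=\mathbb E\prod_i|\zeta_i|^2\le\frac{\mathbb E\|\zeta\|^{2k}}{k^k}=\frac{k!}{k^k}\sum_{l_1+\dots+l_k=k}\prod_j\lambda_j^{l_j}\le\frac{k!}{k^k}\prod_{j\ge2}\frac1{1-\lambda_j}\le\frac{2\,k!}{k^k}.$$

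Finally, $k!\le e\sqrt k\,(k/e)^k$. ∎

### A.3 The oracle at intermediate frequencies

Write $d:=d_n(p)$. In A.3 and A.4, $D$ is deterministic and satisfies

$$d/4\le D\le4d,\qquad D\ge D_0,\tag{6}$$

where $D_0$ is a large universal constant. Then $\kappa(D)\le64D$ and $n\ge D^3/64$.

Call $r$ *intermediate* if $\sqrt D<r\le D^2$. For such $r$ we have $h_r^2\sqrt r\ge D^{1/16}$, and so

$$\rho_r=\sqrt r/h_r,\qquad b_r\le2h_r^2\sqrt r,\qquad b_r\rho_r\le2h_rr,\qquad\psi_{ir}=h_r^{16}(1+Z_{ir})^{20}.$$

Lemma 5 iii) also gives $\mathbb P[Y_i=r]\le C\pi_{x_i}(r)$ for every $i$.

Let $I_r:=\{i:|x_i-r|\le\rho_r\}$. Robbins' posterior mean for these species is

$$\theta_r:=\frac{\sum_{i\in I_r}x_i\pi_{x_i}(r)}{\sum_{i\in I_r}\pi_{x_i}(r)}\in[r-\rho_r,r+\rho_r],$$

with $\theta_r:=r$ if $I_r$ is empty. Note that $h_rZ_{ir}>1$ for $i\notin I_r$.

**Lemma 7** *Under (6), $\displaystyle\sum_{\sqrt D<r\le D^2}\mathbb E\frac{(W_r^*-\theta_rM_r)^2}{rM_r}\le CD$.*

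*Proof.* Fix an integer $j\ge0$ with $T:=2^{-j}D^2>\sqrt D$. In this proof $r$ ranges over the intermediate frequencies in $(T/2,T]$. Let $S:=\{i:x_i\le2T\}$. Then $I_r\subseteq S$ and $x_S\le2D^2\kappa(D)\le CD^3$.

*Step 1: a divergence bound.* Apply A.2 with $z_i=2x_i$. The species with $x_i\le D^{-3}$, taken one at a time, contribute at most $4D^{-3}x_S\le C$ to $\mathcal D(S)$.

Group the other species by the value of $g=\lfloor2\sqrt{z_i}\rfloor$, which is at most $B:=\lfloor4\sqrt T\rfloor$. The group sizes satisfy $s_0\le CD^6$ and $\sum_{g\ge1}g^2s_g\le CD^3$. Since $1+s_g\le(B/g)^2(1+g^2s_g/B^2)$, concavity of the logarithm gives

$$\sum_{g=1}^B\log(1+s_g)\le2B+B\log(1+CD^3/B^3).$$

As $\log D\le C\sqrt T$, Lemma 6 yields $\mathcal D(S)\le C(1+j)\sqrt T$.

Introduce independent Poisson variables $Y_i'$ with means $x_i$, independent of the sample. Let $\mathbf P$ be the law of the table

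$$M_{s,z}:=\#\{i\in S:Y_i=s,\ Y_i'=z\},\qquad(s,z)\ne(0,0).$$

Let $\tilde{\mathbf P}$ be the law under which its entries are independent Poisson variables with means $\sum_{i\in S}\pi_{x_i}(s)\pi_{x_i}(z)$.

If the $Y_i$ were independent Poisson variables, the table would be obtained from $P$ by splitting each count binomially with parameter $1/2$. The same kernel maps $\tilde P$ to $\tilde{\mathbf P}$. Lemma 5 iii) accounts for the fixed sample size, and we obtain

$$\mathrm{KL}(\mathbf P\|\tilde{\mathbf P})\le\log\sum\mathbf P^2/\tilde{\mathbf P}\le\mathcal D(S)+\log\big(C(1+x_S)\big)\le C(1+j)\sqrt T.\tag{7}$$

*Step 2: conditional means.* Let $\phi_r(z)$ be $z-r$ clipped to $[-\rho_r,\rho_r]$. Let $\omega_{ir}$, $i\in S$, be probability weights proportional to $\pi_{x_i}(r)$. Define

$$\mu_r:=\sum_{i\in S}\omega_{ir}\,\mathbb E\phi_r(Y_i'),\qquad\Phi_r:=\sum_zM_{r,z}\big(\phi_r(z)-\mu_r\big).$$

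Write $M^S=(M^S_s)_{s\ge1}$ for the row sums of the table.

Under $\tilde{\mathbf P}$ and given $M^S$, the $\Phi_r$ are independent. Each is a sum of $M_r^S$ independent centred variables with range of length at most $2\rho_r$. By Hoeffding's lemma, for any functions $t_r$ of $M^S$,

$$\tilde{\mathbb E}\exp\sum_r\big(t_r\Phi_r-t_r^2\rho_r^2M_r^S/2\big)\le1.$$

Choose $t_r=\mathbb E[\Phi_r\mid M^S]/(\rho_r^2M_r^S)$, with $t_r=0$ at values of $M^S$ that are impossible under $\mathbf P$. The entropy inequality $\mathbb EF\le\mathrm{KL}(\mathbf P\|\tilde{\mathbf P})+\log\tilde{\mathbb E}e^F$ gives

$$\sum_r\mathbb E\frac{\mathbb E[\Phi_r\mid M^S]^2}{\rho_r^2M_r^S}\le2\,\mathrm{KL}(\mathbf P\|\tilde{\mathbf P}).$$

The counts inside and outside $S$ are independent given the total count in $S$, which is a function of $M^S$. Hence

$$\mathbb E[\Phi_r\mid M^S]=\mathbb E[\Phi_r\mid M^S,(Y_i)_{i\notin S}].$$

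The variables on the right determine $M$. By Jensen's inequality, $M_r\ge M_r^S$, the bound $\rho_r^2/r\le2^{(j+1)/8}$ and (7),

$$\sum_r\mathbb E\frac{\mathbb E[\Phi_r\mid M]^2}{rM_r}\le C(1+j)\,2^{-3j/8}D.\tag{8}$$

*Step 3: the clipping error.* We have

$$W_r-\theta_rM_r-\mathbb E[\Phi_r\mid Y]=\sum_i\mathbb 1\{Y_i=r\}\,e_{ir}.$$

For $i\notin S$, $e_{ir}=x_i-\theta_r$. For $i\in S$, $e_{ir}=u_{ir}+v_r$, where

$$u_{ir}:=x_i-r-\mathbb E\phi_r(Y_i'),\qquad v_r:=r+\mu_r-\theta_r=\sum_{i\in S}\omega_{ir}\big((x_i-\theta_r)\mathbb 1\{i\notin I_r\}-u_{ir}\big).$$

The last equality uses the definition of $\theta_r$.

If $i\notin I_r$, then $(x_i-\theta_r)^2/r\le4Z_{ir}^2\le4\psi_{ir}$. If $i\in S$, then $x_i\le4r$, and

$$|u_{ir}|\le\rho_r^{-8}\,\mathbb E|Y_i'-r|^9\le C\sqrt r\,h_r^8(1+Z_{ir})^9.$$

Thus $u_{ir}^2/r\le C\psi_{ir}$, and $v_r^2/r\le C\sum_{i\in S}\omega_{ir}\psi_{ir}$ by Jensen's inequality. The Cauchy–Schwarz inequality now gives

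$$\mathbb E\frac{(\sum_i\mathbb 1\{Y_i=r\}e_{ir})^2}{rM_r}\le\sum_i\mathbb P[Y_i=r]\frac{e_{ir}^2}r\le C\sum_i\pi_{x_i}(r)\psi_{ir}.\tag{9}$$

Replacing the sum inside the square by its conditional expectation given $M$ can only decrease the left side. Add (8) and (9) over all the dyadic ranges, and apply Lemma 5 i). ∎

### A.4 The smoothing error

**Lemma 8** *Under (6), $\displaystyle\sum_{\sqrt D<r\le D^2}\frac1r\,\mathbb E\big[M_r(\hat\theta_r-\theta_r)^2\big]\le CD$.*

*Proof.* Fix an intermediate $r$, and omit it from $h,b,\rho,\tau,w,I,\theta,\hat\theta$. Write $M_r=\sum_i\mathbb 1\{Y_i=r\}$. We always have $(\hat\theta-\theta)^2/r\le4h^{-2}$, and $h^{-2}\le\psi_{ir}$ for $i\notin I$. So the species outside $I$ contribute at most $C\sum_i\pi_{x_i}(r)\psi_{ir}$. By Lemma 5 i), these contributions sum over $r$ to at most $CD$.

Suppose now that $I$ is nonempty. Put $f(s):=\sum_{i\in I}\pi_{x_i}(s)$ and $N:=bf(r)$. Then $(r+1)f(r+1)=\theta f(r)$. For a sequence $g$ define

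$$\mathsf Ag:=b\,(w*g)(r),\qquad\mathsf Bg:=\frac{b^2}r\big[(r+1)(w*g)(r+1)-\theta\,(w*g)(r)\big].$$

Let $\nabla$ be the backward difference. The kernel $w$ is symmetric, and it is the convolution of $\tau$ with a kernel of $\ell^1$ norm at most $31$. Hence $|w|\le C/b$ and $|\nabla w|\le C/b^2$. Since $|r+1-\theta|\le Cr/b$, the linear forms $\mathsf A$ and $\mathsf B$ have coefficients bounded by $C$. These coefficients vanish outside the window $\mathcal W:=\{s:|s-r|\le5b\}$.

*Step 1: bias.* Let $|x-r|\le\rho$ and $|s-r|\le20b$. Between $r$ and $s$, consecutive Poisson probabilities have ratio $1+O(\rho/r)$. As $b\rho\le2r$, it follows that $\pi_x(s)\le C\pi_x(r)$. Moreover,

$$\frac{\nabla^l\pi_x(s)}{\pi_x(s)}=l!\,[z^l]\ e^z(1-z/x)^s.$$

On the circle $|z|=r/\rho=h\sqrt r$, the logarithm of this generating function has modulus at most $|z||x-s|/x+s|z|^2/x^2\le C$. Cauchy's estimate gives

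$$|\nabla^lf(s)|\le C(\rho/r)^lf(r)\le C(h/b)^lf(r),\qquad l=10,11.$$

Since $\tau$ is symmetric, $\delta_0-\tau$ is a centred second difference convolved with a kernel supported in $[-b,b]$ and of $\ell^1$ norm at most $b^2$. Therefore $f-w*f=(\delta_0-\tau)^{*5}*f$ is $O(h^{10}f(r))$ at $r$, and its increment from $r$ to $r+1$ is $O(h^{10}f(r)/b)$. Consequently

$$|\mathsf Af-N|+|\mathsf Bf|\le Ch^{10}N.\tag{10}$$

*Step 2: fluctuations.* Fix $i\in I$, and let $\mathbb E_i$ denote expectation given $Y_i=r$. Under this conditioning the other counts are again Multinomial. Let $M'$ be the frequency counts of the species in $I\setminus\{i\}$. Let $F$ be the number of species outside $I$ whose count lies in $\mathcal W$.

Apply Lemma 5 iii) to one and to two species. Since $\rho^2/n\le h^{14}$, we obtain

$$\mathbb E_iM'_s=\big(f(s)-\pi_{x_i}(s)\big)\big(1+O(h^{14})\big)\quad(s\in\mathcal W),\qquad\mathbb E_iF\le C\bar F,$$

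where $\bar F:=\sum_{l\notin I}\sum_{s\in\mathcal W}\pi_{x_l}(s)$.

Put $\xi:=|\mathsf AM'-N|+|\mathsf BM'|$. By (10), Lemma 5 ii) and $\sum_{s\in\mathcal W}f(s)\le CN$,

$$\mathbb E_i\xi^2\le C(1+N+h^{20}N^2).$$

Also $\Delta:=|\mathsf AM-N|+|\mathsf BM|\le\xi+C(1+F)$.

If $\Delta\le N/2$, then $\mathsf AM\ge N/2$, and (3) gives

$$|\hat\theta-\theta|\le\frac rb\,\frac{|\mathsf BM|}{\mathsf AM}\le\frac{2r}b\,\frac\Delta N.$$

In all cases $|\hat\theta-\theta|\le2\rho\le4r/b$. Since $r/b^2\le h^{-4}$, we conclude that

$$(\hat\theta-\theta)^2/r\le Ch^{-4}\min\{1,\Delta/N\}^2.$$

The inequalities $\min\{N,1+1/N\}\le2$ and $N\min\{1,F/N\}^2\le F$ give

$$N\,\mathbb E_i\min\{1,\Delta/N\}^2\le C(1+h^{20}N+\bar F).$$

As $\sum_{i\in I}\mathbb P[Y_i=r]\le CN/b$, the species in $I$ contribute at most

$$C\big(h^{-4}/b+h^{16}f(r)+h^{-4}\bar F/b\big).\tag{11}$$

*Step 3: summation over $r$.* The first term in (11) is at most $CD^{3/4}r^{-7/8}$, whose sum over $r\le D^2$ is at most $CD$. The second is at most $C\sum_i\pi_{x_i}(r)\psi_{ir}$.

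For the third, let $l\notin I$ and $s\in\mathcal W$. Then $|s-r|\le10\sqrt r\le r/2$, so $1/h<Z_{lr}\le C(1+Z_{ls})$. Hence

$$h^{-4}\le Ch^{16}(1+Z_{ls})^{20}\le C\psi_{ls}.$$

For fixed $s$, the frequencies $r$ whose windows contain $s$ have comparable $b_r$, and so their values $1/b_r$ sum to at most $C$. The third term therefore sums to at most $C\sum_{l,s}\pi_{x_l}(s)\psi_{ls}$. Lemma 5 i) completes the proof. ∎

### A.5 Proof of Theorem 1

By the chain rule for KL and (2), it suffices to prove that $n\mathcal R_{n,1}(\hat Q,p)\le Cd$. For the weights (4) with parameter $D$, put

$$L(D):=\sum_{r\ge0}\frac{(W_r^*-R_r)^2}{R_r}.$$

Since $\sum_rW_r^*=n$, two applications of $\log y\le y-1$ give

$$n\sum_rV^*_{n,r}\log\frac{V^*_{n,r}}{\hat V_{n,r}}\le\sum_r\Big(W_r^*\log\frac{W_r^*}{R_r}-W_r^*+R_r\Big)\le L(\hat D).\tag{12}$$

By Jensen's inequality, we may replace $W_r^*$ by $W_r$ when bounding the expectation of any term of $L(D)$ on an event determined by $M$.

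*Step 1: $\mathbb EL(D)\le CD$ under (6).* As $\hat\theta_r\ge r/2$, Lemmas 7 and 8 bound the intermediate terms. By the Cauchy–Schwarz inequality and Lemma 5 i), the terms with $r>D^2$ contribute at most

$$\sum_i\sum_{r>D^2}\mathbb P[Y_i=r]Z_{ir}^2\le CD.$$

It remains to treat $r\le r_0:=\lfloor\sqrt D\rfloor$. Put $\bar R_r:=(r+1)(M_{r+1}+1)$. Either $R_r=\bar R_r$, or the corresponding term vanishes.

In the rest of this step a subscript on $\mathbb E$ or $\mathbb P$ denotes the sample size, with $x_i=np_i$ held fixed. If $\mathbf e_i$ is the $i$-th unit vector, the Multinomial law satisfies

$$(t+1)p_i\,\mathbb E_tg(Y)=\mathbb E_{t+1}[Y_i\,g(Y-\mathbf e_i)].$$

This gives $\mathbb E_n\bar R_r=r+1+\mathbb E_{n-1}W_r$, and

$$\mathbb E_n\frac{W_r^2}{\bar R_r}=\frac n{n+1}\,\mathbb E_{n+1}\sum_{i:Y_i=r+1}\frac{W_r+x_i}{M_{r+1}}\le\mathbb E_{n+1}W_r+4\sqrt D+\sum_{i:x_i>4\sqrt D}x_i\,\mathbb P_{n+1}[Y_i=r+1].$$

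Let $H(t):=\sum_ix_i\mathbb P_t[Y_i\le r_0]$. Expanding the squares and using a Chernoff bound,

$$\sum_{r\le r_0}\mathbb E_n\frac{(W_r-\bar R_r)^2}{\bar R_r}\le H(n+1)-2H(n)+H(n-1)+CD+\sum_{i:x_i>4\sqrt D}x_ie^{-x_i/8}.$$

The last sum has at most $CD^3$ terms, each at most $Ce^{-\sqrt D/4}$, so it is bounded. The function $H$ is nonincreasing, and

$$H(n-1)-H(n)=(r_0+1)\sum_ip_i\,\mathbb P_n[Y_i=r_0+1]\le r_0+1.$$

This proves the claim.

*Step 2: a crude bound for every $D\ge1$.* Put

$$\Lambda:=1+W_0+\sum_{i:Y_i\ge1}(1+Z_{i,Y_i})^2.$$

For $r\le\sqrt D$ we have $W_r\le\sqrt D\Lambda$ and $1\le\bar R_r\le2\sqrt D\Lambda$. For $r>\sqrt D$ we have $(W_r-R_r)^2/R_r\le4\sum_{i:Y_i=r}(Z_{ir}^2+D)$. Hence

$$\sum_r(W_r-R_r)^2/R_r\le CD^2\Lambda^2.$$

Note that $\sum_i\min\{1,x_i\}\le d^2\kappa(d)=d^3$. The species with $x_i\le1$ contribute at most $\sum(x_i+4Y_i)$ to $\Lambda$, and their total count is Binomial with mean at most $d^3$. There are at most $d^3$ other species. By the proof of Lemma 5 i), each of them contributes a variable with bounded fourth moment. Therefore $\|\Lambda\|_4\le Cd^3$, and

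$$\mathbb E\big[L(D)\mathbb 1\{\hat D=D\}\big]\le CD^2d^6\,\mathbb P[\hat D=D]^{1/2}.\tag{13}$$

*Step 3: the data-driven choice.* For $D\ge1$, concavity and the inequality $\min\{1,y/D^2\}\ge1-(1-D^{-2})^y$, valid for integers $y\ge0$, give

$$\kappa(D)/2\le\mathbb E\hat\kappa(D)\le\kappa(D).$$

The variable $\hat\kappa(D)$ is a sum of increasing $[0,1]$-valued functions of Multinomial counts. By negative association it satisfies the usual Chernoff bounds (Dubhashi and Ranjan (1998)). Thus

$$\mathbb P[\hat D<d/4]\le\mathbb P[\hat\kappa(d)<d/4]\le e^{-cd},$$

and, for $D>4d$,

$$\mathbb P[\hat D=D]\le\mathbb P[\hat\kappa(D/2)>D/2]\le e^{-cD}.$$

By (13), the powers of two outside $[d/4,4d]$ contribute at most $C$ to $\mathbb EL(\hat D)$. There are at most five powers of two inside this interval. Each contributes at most $Cd$, by Step 1 if $d\ge4D_0$ and by (13) otherwise. Together with (12), this proves the theorem. ∎

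### A.6 A family of least favourable populations

We perturb a grid of proportions, as in Acharya et al. (2012) and Orlitsky and Suresh (2015). The spacing is only a constant number of standard deviations. A fraction of the species may therefore be confused with their neighbours, and we bound the effect of this directly.

Let $A\ge6$ be a large universal constant. For $u>0$ put $\eta:=\sqrt{u/n}$. Consider a population with $2J$ *marked* species, of proportions $a_1,\dots,a_{2J}$, such that:

(a) the cells $C_j:=(a_j-A\eta,a_j+A\eta)$ are disjoint and contained in $[u,2u]$;

(b) for $n\le t\le2n$, the expected number of unmarked species with $N_{t,i}/t\in\bigcup_jC_j$ is at most $1/n$.

For $\sigma\in\{-1,1\}^J$, define $p^\sigma$ by

$$p^\sigma_{2l-1}=a_{2l-1}+\sigma_l\eta,\qquad p^\sigma_{2l}=a_{2l}-\sigma_l\eta,$$

leaving the unmarked species unchanged. Let $\sigma$ be uniformly distributed.

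**Lemma 9** *There is a universal $J_0$ such that, for every predictor $Q$:*

*i) if $J\ge J_0$ and $m\le n$, then $\mathbb E_\sigma\mathcal R_{n,m}(Q,p^\sigma)\ge cmJ/n$;*

*ii) for each fixed integer $K\ge2$, as $J\to\infty$ and uniformly in $Q$ and $m$,*

$$\mathbb E_\sigma\mathcal T_{n,m}(Q,p^\sigma)\ge\Big(1-\frac1K\Big)\Big(1-\frac K2e^{-cmJ/n}\Big)-o(1).$$

*Proof.* Consider a sample of size $t\in[n,2n]$ from $p=p^\sigma$, with counts $Y_i$. Condition (a) implies $nu=u^2/\eta^2\ge(4AJ)^2$. For marked $j$, the variable $\zeta_j:=|Y_j/t-p_j|/\eta$ satisfies $\mathbb E\zeta_j^2\le2$ and $\mathbb E\zeta_j^4\le C$.

Call the pair $l$ *ambiguous* if $|Y_j/t-a_j|\le5\eta$ for both $j=2l-1$ and $j=2l$. This has probability at least $3/4$, because $\mathbb P[\zeta_j>4]\le1/8$.

Given the labelled sample, the signs $\sigma_l$ are independent. The log-odds of $\sigma_l$ is the difference of the two terms $Y_j\log((a_j+\eta)/(a_j-\eta))$, for $j=2l-1,2l$. For an ambiguous pair each term equals $2t\eta+O(1)$. Both signs then have posterior probability at least $c_0>0$, where $c_0$ does not depend on $A$.

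Call a marked species $i$ *stray* if $Y_i/t\notin C_i$. This implies $\zeta_i\ge A-1$. If a stray species falls in $C_j$, then

$$|p_i-p_j|\le3\eta\zeta_i,\qquad|p_i-a_j|\le3\eta\zeta_i.\tag{14}$$

i) Factor $Q$ into one-step rules. By the chain rule, it suffices to bound the regret at each $t$ from below by $cJ/n$. Let $\hat q_i$ and $q_i^*$ be the probabilities that $Q$ and the oracle assign to the block of an observed species $i$. The KL divergence is at least $\sum_i(\sqrt{\hat q_i}-\sqrt{q_i^*})^2$.

The value $\hat q_i$ is a function of the labelled sample, and $(\sqrt{a_j+\eta}-\sqrt{a_j-\eta})^2\ge1/(2n)$. Hence

$$\mathbb E\sum_{l\text{ ambiguous}}\big(\sqrt{\hat q_{2l}}-\sqrt{p_{2l}}\big)^2\ge c_1J/n,$$

with $c_1$ independent of $A$.

On the other hand, $q_i^*$ is the conditional mean of the proportion attached to its block, given the partition and $\sigma$. The map $v\mapsto(\sqrt v-\sqrt{p_j})^2$ is convex. By (b), (14) and $\mathbb E[\zeta_i^2\mathbb 1\{\zeta_i\ge A-1\}]\le C/A^2$,

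$$\mathbb E\sum_j\sum_{i:Y_i/t\in C_j}\big(\sqrt{q_i^*}-\sqrt{p_j}\big)^2\le\mathbb E\sum_j\sum_{i:Y_i/t\in C_j}\big(\sqrt{p_i}-\sqrt{p_j}\big)^2\le\frac{1+CJ/A^2}n.$$

For large $A$ and $J_0$, this is at most $c_1J/(4n)$. The members of an ambiguous pair lie in their own cells. The inequality $(x-y)^2\ge(x-z)^2/2-(y-z)^2$ now gives a one-step regret of at least $c_1J/(4n)$.

ii) Take $t=n$. Draw $\Pi_n$ from its marginal law. Given $\Pi_n$, draw $K$ independent copies of $(\sigma,X_1,\dots,X_{n+m})$ from their conditional law, with sign vectors $\sigma^1,\dots,\sigma^K$. With probability $1-o(1)$, all of the following hold.

* In no copy does an unmarked species fall in a cell. This follows from (b).
* In each copy at least $J/2$ pairs are ambiguous. Indeed, given $\sigma$, the number of $j$ with $\zeta_j>4$ has mean at most $J/4$, and variance $O(J)$ by Lemma 5 ii).
* In each copy $\Xi:=\sum_j\zeta_j\mathbb 1\{\zeta_j\ge A-1\}\le c_0J/32$. Indeed, given $\sigma$, its mean is at most $4J/(A-1)$ and its variance is $O(J)$, and $A$ is large.
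* Any two sign vectors differ in at least $c_0J/4$ coordinates. To see this, condition on the first $n$ labels of one copy and on the sign vector of the other. The signs of the first copy remain independent, and each ambiguous one disagrees with the other copy with probability at least $c_0$.

Fix $k<k'$, and let $\mathcal H:=\{j:p_j^{\sigma^k}>p_j^{\sigma^{k'}}\}$. Its size is the number of coordinates in which the two sign vectors differ. Let $\mathcal B$ be the set of blocks of $\Pi_n$ whose relative size lies in a cell $C_j$ with $j\in\mathcal H$. Let $v$ be the sum, over these blocks, of the corresponding centres $a_j$. Both $\mathcal B$ and $v$ are determined by $\Pi_n$ and the sign vectors.

Put $\gamma:=c_0J\eta/8$, and work on the event above. There are at most $\Xi$ stray species in each copy. By (14), the total proportion of $\mathcal B$ in copy $k$ is at least

$$v+\eta(|\mathcal H|-4\Xi)\ge v+\gamma.$$

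In copy $k'$ it is likewise at most $v-\gamma$. Also $v\le4Ju$.

Count the new draws that join $\mathcal B$. Decide between $k$ and $k'$ by the likelihood ratio test of $\mathrm{Bin}(m,v+\gamma)$ against $\mathrm{Bin}(m,v-\gamma)$, deciding arbitrarily if these parameters are not in $[0,1]$. This is a threshold test. By stochastic monotonicity and the Hellinger affinity bound, its two error probabilities sum to at most

$$\exp\big(-m\gamma^2/(2v)\big)\le e^{-cmJ/n}.$$

Let $E_k$ be the set of extensions of $\Pi_n$ for which $k$ wins all its comparisons. These sets are disjoint, so $\sum_kQ(E_k\mid\Pi_n)\le1$. Given $\Pi_n$ and all the sign vectors, the partition in copy $k$ has law $\mathbb P_{p^{\sigma^k}}[\,\cdot\mid\Pi_n]$. Therefore

$$K\,\mathbb E_\sigma\mathcal T_{n,m}(Q,p^\sigma)\ge K-\binom K2e^{-cmJ/n}-1-o(1),$$

which is the claim. ∎

### A.7 Proofs of Theorems 2 and 3

The upper bounds follow from Theorem 1, (2) and Pinsker's inequality. For Theorem 3, note that $p_i\le2q_i$ implies $d_n(p)\le2d_n(q)$.

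*Lower bounds in Theorem 2.* Take $J:=\lfloor c_2\min\{k,n^{1/3}\}\rfloor$ and $u:=(4AJ)^2/n$. Then $2J$ cells of length $2A\eta$ fit exactly in $[u,2u]$. For a small universal $c_2$, we have $2J+1\le k$, and the marked mass is at most $4Ju\le1/4$. Give the remaining mass to a single species. Since $2u\le1/8$, Chebyshev's inequality verifies (b).

Lemma 9 i) proves part i), and also part ii) when $m\le n$. If $m>n$, put $n_1:=\lceil(n+m)/2\rceil$. Keep only the one-step regrets from time $n_1$ onwards, and apply the construction with $n_1$ in place of $n$.

For part iii), use Lemma 9 ii). With $K=2$, the minimax distance stays away from zero along any subsequence on which $m/n^{2/3}$ does. If $m/n^{2/3}\to\infty$, its lower limit is at least $1-1/K$ for every $K$.

*Lower bounds in Theorem 3.* Constants may now depend on $q$ and $\varepsilon$. Write $d:=d_n(q)$ and take $u:=(6Ad/\varepsilon)^2/n$, which tends to zero. By regular variation and (5), the number of $q_i$ in $[u,(1+\varepsilon)u)$ is at least $cd$ for large $n$. It is at most $\bar\nu(d^2/n)\le d$.

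If this number is odd, move one of these proportions to $u$ and leave it unmarked. Mark the others, and place them at equal spacing across $[(1+\varepsilon/3)u,(1+2\varepsilon/3)u]$. The spacing is at least $\varepsilon u/(3d)=2A\eta$. Since $\eta/u\to0$, the cells eventually lie in $[(1+\varepsilon/4)u,(1+3\varepsilon/4)u]$. Thus (a) holds.

The change in total mass is at most $\sum_{q_i\le2u}q_i=o(1)$, and we absorb it in the largest proportion. Every $p^\sigma$ then belongs to $\mathcal N_\varepsilon(q)$ for large $n$.

An unmarked proportion is either at least $(1+\varepsilon)u$ or at most $u$. There are at most $n$ of the first kind. By a Chernoff bound, each falls in a cell with probability at most $e^{-cnu}$. For the second kind use

$$\mathbb P[N_{t,i}\ge y]\le tp_i\,\mathbb P[\mathrm{Bin}(t-1,u)\ge y-1].$$

The expectation in (b) is therefore at most $3ne^{-cnu}$. By (5), $nu$ is at least a positive power of $n$, so (b) holds for large $n$. Lemma 9 applies with $J\asymp d$, and the conclusions follow as before. ∎

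### A.8 Proof of Theorem 4

Let $x_0$ be a large integer, to be fixed below, and put $\nu_n:=\bar\nu(1/n)$. Constants may depend on $q$ and $\varepsilon$, but not on $x_0$ unless indicated.

For each $x\in\{x_0,4x_0\}$, form a cluster by setting $np_i:=x$ whenever $nq_i\in[x/(1+\varepsilon),(1+\varepsilon)x]$. Absorb the vanishing change of mass in the largest proportion. Then $p\in\mathcal N_\varepsilon(q)$ for large $n$, and each cluster has at least $cx_0^{-\alpha}\nu_n$ members.

Consider the three pairs

$$(r,x)=(x_0,x_0),\quad(x_0+1,x_0),\quad(4x_0,4x_0).$$

A member of the cluster at $x$ has frequency $r$ with probability at least $cx_0^{-1/2}$. By Lemma 5 ii), $M_r\ge cx_0^{-2}\nu_n$ with probability tending to one.

Every species outside this cluster has $Z_{ir}\ge c\sqrt{x_0}$ and $|x_i-x|\le2\sqrt r\,Z_{ir}$. Apply Lemma 5 i) with $D=1$, noting that $\kappa(1)\le C\nu_n$. It gives

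$$\mathbb E|W_r^*-xM_r|\le\sum_i\mathbb P[Y_i=r]\,|x_i-x|\le Cx_0^{-9}\nu_n.$$

Fix $x_0$ large. For all large $n$, Markov's inequality shows that, with probability at least $1/2$, the lower bound on $M_r$ and the inequality $|W_r^*/M_r-x|\le1/8$ hold for all three pairs.

Let $g(r)/n$ be the probability that an affine predictor gives to a block of size $r$. Suppose that $g(x_0)$ and $g(x_0+1)$ are both within $1/4$ of $x_0$. Then $g$ has slope at most $1/2$, and $g(4x_0)<4x_0-1/4$. Thus $|g(r)-x|>1/4$ for at least one of the three pairs.

On the event above, this pair has $|g(r)-W_r^*/M_r|>1/8$. The KL divergence is then at least

$$\frac{M_r}n\Big(\sqrt{g(r)}-\sqrt{W_r^*/M_r}\Big)^2\ge c(x_0)\,\frac{\nu_n}n.$$

Taking expectations completes the proof. ∎
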